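\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}

\newtheorem{DEF}{Definition}
\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{COR}{Corollary}
\newtheorem{PRO}{Proposition}
\theoremstyle{definition}
\newtheorem{EXA}{Example}

\newcommand{\GE}{\mathrm{GE}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\nxt}{\mathrm{next}}
\let\epsilon=\varepsilon

\title{Bounds and Algorithms for the Verdicts\\ of Persuasive Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In the value-based argumentation systems of Bench-Capon
  (\emph{J.~Logic Comput.}~13, 2003), every total ordering of the values,
  or audience, accepts one set of arguments. We call this set its
  verdict. A system with $k$ values has $k!$ audiences, and deciding
  whether some or all of them accept an argument is intractable. Kim,
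  Ordyniak, and Szeider (\emph{Artificial Intelligence}~175, 2011) showed
  that this is so even if at most two arguments share a value.

  We ask how many different verdicts the audiences can reach. If at most
  $w$ arguments share a value, the obvious bounds are $k!$ and $2^{wk}$.
  We show that there are at most $(ew(w+1))^k$ verdicts, whatever the
  attacks, and that the base is optimal up to a constant factor. Both
  acceptance problems can be decided within this bound, up to a
  polynomial factor, in polynomial space. Using exponential space, the
  verdicts of any system can be listed with polynomial delay. Assuming
  the Strong Exponential Time Hypothesis, we also show that for every
  $\epsilon>0$ and all large $w$ the base of the running time cannot be
  lowered to $w^{2-\epsilon}$, and that trying all audiences is optimal
  up to a factor $(k!)^{o(1)}$ once $w$ reaches $\sqrt k$.
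\end{abstract}

\section{Introduction}

Dung's abstract argumentation systems~\cite{Dung95} describe a dispute by
a set of arguments and the attacks between them. They do not explain why
people who agree on all attacks may still accept different arguments.
Bench-Capon's \emph{value-based systems}~\cite{BenchCapon03} supply an
explanation. Each argument promotes a value, an \emph{audience} ranks the
values, and an attack fails if its target promotes the higher-ranked
value. An audience that ranks all values linearly accepts a unique set of
arguments. An argument is \emph{subjectively accepted} if at least one
such audience accepts it, and \emph{objectively accepted} if all of them
do.

The two acceptance problems are NP-complete and co-NP-complete,
respectively~\cite{DunneBenchCapon04}, even on trees~\cite{Dunne07}. Kim,
Ordyniak, and Szeider~\cite{KOS11} found several tractable classes. They
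also proved that hardness persists if each value has at most two arguments
and only one attack joins arguments of the same value. Outside the
tractable classes one can try all $k!$ orderings of the $k$ values, which,
as they observe, is soon out of reach. Dunne~\cite{Dunne10} reduced the
number of orderings to be tried for systems with a suitable value graph,
and Nofal, Dunne, and Atkinson~\cite{NDA12} gave methods whose
average-case behavior they evaluated experimentally.

Many audiences, however, accept exactly the same arguments. \emph{In how
many ways can the audiences of one system disagree?} For Dung's systems
the corresponding question is settled: $n$ arguments admit $O(3^{n/3})$
stable or preferred extensions, and this is
tight~\cite{BaumannStrass13,DDLW15}. For value-based systems, previous
work asks how to recover audiences from a set of arguments~\cite{BDD07},
and which families of defeat relations audiences can
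induce~\cite{ABEMR17,SC26}. We know of no earlier general bound beyond the
trivial $\min\{k!,2^n\}$.

\paragraph{Our Contribution} We answer the question and determine its
algorithmic consequences. We use three notions, the last two of which are
taken from~\cite{Dunne07,KOS11}:
\begin{itemize}
\item A \emph{verdict} is the set of arguments accepted by some audience.
\item The \emph{value-width} $w$ bounds the number of arguments per value.
\item The \emph{attack-width} counts the attacks whose two ends have the
  same value.
\end{itemize}
Our positive results need no restriction on the attacks between different
values:
\begin{itemize}
\item[(P1)] A system with $k$ values has at most $(ew(w+1))^k$ verdicts,
  and at most $(e(w+1)(s+1))^k$ if its attack-width is at most $sk$.
\item[(P2)] Both acceptance problems can be decided within these bounds,
  up to a polynomial factor, in polynomial space.
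\item[(P3)] The verdicts of any system can be listed with polynomial
  delay, using exponential space.
\end{itemize}
Thus the base $2^w$ of the trivial bound drops to a quadratic, which is
smaller for all $w\geq 8$. Result (P3) sets value-based systems apart from
Dung's, whose preferred extensions cannot be listed in output-polynomial
time unless $\mathrm P=\mathrm{NP}$ (see~\cite{KPW17,GaspersLi19}).

Our negative results show that little more is possible. Let $0\leq s<w$.
\begin{itemize}
\item[(N1)] Both bases in (P1) are optimal up to an absolute constant
  factor.
\item[(N2)] Systems of value-width at most $\sqrt k$ can have
  $(k!)^{1-o(1)}$ verdicts. By (P1), no smaller power of $k$ suffices.
\item[(N3)] Assume the Strong Exponential Time Hypothesis (SETH), and let
  $\epsilon>0$. For large $w$, the acceptance problems cannot be decided
  in time $(w(s+1))^{(1-\epsilon)k}n^{O(1)}$ on systems of attack-width at
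  most $sk+1$. They cannot be decided in time $(k!)^{1-\epsilon}n^{O(1)}$
  on systems of value-width at most $\sqrt k$.
\end{itemize}
Under SETH the best base is therefore $w^{1+o(1)}$ for attack-width~$1$,
and $w^{2+o(1)}$ in general.

\bigskip\noindent
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:count} proves
(P1), (P2), (N1), and (N2). Section~\ref{sec:list} proves (P3),
Section~\ref{sec:seth} proves (N3), and Section~\ref{sec:concl} names some
open questions. Two technical lemmas are proved in the appendix.

\section{Arguments, audiences, and verdicts}\label{sec:pre}

We write $[t]=\{1,\dots,t\}$. Logarithms are binary, and $O^*$ hides
factors polynomial in the input size.

\subsection{Value-based systems}

An \emph{abstract argumentation system} is a finite directed graph $(X,A)$.
Its vertices are \emph{arguments}, and $x$ \emph{attacks} $y$ if
$(x,y)\in A$. For $S\subseteq X$, let $S^+$ be the set of arguments
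attacked by a member of $S$. An acyclic system $H$ has exactly one
preferred extension $\GE(H)$~\cite{Dung95}. It is the unique set that
contains an argument if and only if it contains none of its attackers, and
it can be computed along a topological ordering.

\begin{DEF}
  A \emph{value-based system} $F=(X,A,V,\eta)$ consists of an abstract
  argumentation system $(X,A)$, a set $V$ of \emph{values}, and a map
  $\eta$ from $X$ onto $V$, such that each set $X_v=\eta^{-1}(v)$ induces
  an acyclic system $F_v$. Its \emph{value-width} is $\max_v|X_v|$. Its
  \emph{attack-width} is the total number of attacks in the systems $F_v$.
\end{DEF}

Throughout, $n=|X|$ and $k=|V|$. We only consider audiences that are total
orderings, which are called \emph{specific} in~\cite{KOS11}.

\begin{DEF}
  An \emph{audience} is a sequence $\pi$ listing each value once, the most
  important first. The system $F_\pi$ arises from $(X,A)$ by deleting
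  every attack $(x,y)$ such that $\eta(y)$ precedes $\eta(x)$. It is
  acyclic, and $E(\pi)=\GE(F_\pi)$ is the \emph{verdict} of $\pi$. The
  audience \emph{accepts} the arguments in $E(\pi)$ and \emph{rejects} the
  others.
\end{DEF}

\textsc{Subjective Acceptance} asks whether a given argument lies in some
verdict of a given system. \textsc{Objective Acceptance} asks whether it
lies in every verdict.

\begin{EXA}\label{exa:run}
  Let $x_1,x_2$ have value $v_1$, let $x_3$ have value $v_2$, and let
  $x_4$ have value $v_3$. Let the attacks be $(x_2,x_1)$, $(x_3,x_2)$,
  $(x_4,x_3)$, and $(x_1,x_4)$. The audiences $v_1v_2v_3$, $v_2v_1v_3$, and
  $v_2v_3v_1$ have the verdicts $\{x_2,x_3,x_4\}$, $\{x_1,x_3\}$, and
  $\{x_1,x_3,x_4\}$. The other three audiences share the verdict
  $\{x_2,x_4\}$.
\end{EXA}

\subsection{Evaluating an audience value by value}

A \emph{ranking} is a sequence $P$ of distinct values, possibly empty. Let
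$X_P$ be the set of arguments whose values occur in $P$, and let $E(P)$ be
the verdict of $P$ in the subsystem induced by $X_P$. For $K\subseteq X$,
let $\GE_v(K)$ be the preferred extension of the subsystem of $F_v$ induced
by $X_v\setminus K$. So for $y\in X_v$,
\begin{equation}\label{eq:local}
  y\in\GE_v(K)\iff y\notin K\text{ and no attacker of $y$ lies in }\GE_v(K).
\end{equation}
Attacks from later values on earlier ones are deleted. Hence, for $v$ not
in $P$,
\begin{equation}\label{eq:step}
  E(Pv)=E(P)\cup\GE_v(E(P)^+).
\end{equation}
Here and below, $S^+$ refers to the attacks of $F$ itself. We shall use
three consequences of~\eqref{eq:step} for a ranking $PQ$. First,
$E(PQ)\cap X_P=E(P)$. Second, $E(P)$ attacks no member of
$E(PQ)\setminus X_P$. Third, $E(PQ)$ is determined by $E(P)$ and $Q$.

We fix a topological ordering of each $F_v$, with attackers first. The
next lemma says that additional attacks on rejected arguments have no
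effect.

\begin{LEM}\label{lem:stable}
  Let $Z$ be an initial segment of $X_v$ and let $K\subseteq K'\subseteq X$.
  If $K'$ is disjoint from $\GE_v(K)\cap Z$, then
  $\GE_v(K')\cap Z=\GE_v(K)\cap Z$.
\end{LEM}
\begin{proof}
  Let $y\in Z$, and assume inductively that the two sets agree before $y$.
  If $y\in\GE_v(K)$, then $y\notin K'$ and neither set contains an attacker
  of $y$. Otherwise $y\in K\subseteq K'$, or both sets contain an attacker
  of $y$. By~\eqref{eq:local} the sets agree on $y$ in each case.
\end{proof}

\section{The number of verdicts}\label{sec:count}

A single value with $w$ arguments can have $2^w$ different intersections
with the verdicts. To see this, let each of its arguments be attacked only
by a separate argument with a value of its own. Our first theorem shows
that, averaged over all values, only $O(w^2)$ possibilities per value can
be realized.

\begin{THE}\label{the:upper}
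  For a value-based system with $n$ arguments, $k$ values, and
  attack-width $a$, let
  \[
    T=\Bigl(e\Bigl(1+\frac nk\Bigr)\Bigl(1+\frac{\min\{a,n-k\}}{k}\Bigr)\Bigr)^k .
  \]
  {\normalfont(A)} The system has at most $T$ verdicts.
  {\normalfont(B)} \textsc{Subjective} and \textsc{Objective Acceptance}
  can be decided in time $O^*(T)$ and polynomial space.
\end{THE}

For value-width $w$ we have $n\leq wk$, so $T\leq(ew(w+1))^k$. If moreover
$a\leq sk$, then $T\leq(e(w+1)(s+1))^k$. Allowing $a\leq sk+1$ increases
this bound by a factor of at most $e$.

For integers $0\leq s<w$, let $f(k,w,s)$ be the largest number of verdicts
of a system with $k$ values, value-width at most $w$, and attack-width at
most $sk$.

\begin{THE}\label{the:lower}
  {\normalfont(A)} For all integers $0\leq s<w$,
  \[
    \frac{(w+1)(s+1)}{8e}\;\leq\;\lim_{k\to\infty}f(k,w,s)^{1/k}
    \;\leq\;e(w+1)(s+1).
  \]
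  {\normalfont(B)} Let $\mu=\min\{k,w(s+1)\}$. Then
  $f(k,w,s)=\mu^{(1+o(1))k}$ as $\mu\to\infty$.
\end{THE}

By Theorem~\ref{the:upper}, the estimates for $s=w-1$ remain valid when the
attack-width is unrestricted. For fixed $\theta>0$ and value-width
$\lfloor k^\theta\rfloor$, the largest number of verdicts is thus
$(k!)^{\min\{1,2\theta\}+o(1)}$. For attack-width~$0$ it is
$(k!)^{\min\{1,\theta\}+o(1)}$.

\subsection{Codes of audiences}

An acyclic orientation of a graph is determined by its sequence of
out-degrees. This classical fact gives upper bounds on the number of such
orientations (see, e.g.,~\cite{KahaleSchulman96}), and it is the model for
our proof. It does not suffice to apply it to the graph of attacks between
values, which may be complete even for $w=1$. We therefore count arguments
instead of attacks, and charge each argument to the value that settles its
status. A second counter is needed because an attack on one argument may
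reinstate another argument of the same value.

\begin{DEF}
  A ranking $P$ \emph{decides} the arguments in $D(P)=X_P\cup E(P)^+$. Let
  $Y_v$ be the set of arguments of $X_v$ that attack an argument of $X_v$.
  For $v$ not in $P$, put
  \[
    \Delta(P,v)=D(Pv)\setminus D(P),\qquad
    \code(P,v)=\bigl(|Y_v\cap E(P)^+|,\;|\Delta(P,v)|\bigr).
  \]
  The \emph{code} of an audience maps each value $v$ to $\code(P,v)$,
  where $P$ is the part of the audience before~$v$.
\end{DEF}

A code records neither the order of the values nor which arguments were
counted. Nevertheless, a value can be moved forward to any position where
its two counters are already correct.

\begin{LEM}\label{lem:exchange}
  Let $PQvR$ be an audience with $\code(P,v)=\code(PQ,v)$. Then $PvQR$ has
  the same code and the same verdict as $PQvR$.
\end{LEM}

The proof is in the appendix.

\begin{EXA}
  In Example~\ref{exa:run}, the three audiences with verdict $\{x_2,x_4\}$
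  all assign the pairs $(0,2)$, $(0,0)$, $(0,2)$ to $v_1,v_2,v_3$. In each
  of them $v_1$ decides $x_1$ and $x_2$, and $v_3$ decides $x_3$ and $x_4$.
  The audience $v_2v_1v_3$ assigns the pairs $(1,2)$, $(0,2)$, $(0,0)$ to
  $v_1,v_2,v_3$.
\end{EXA}

\subsection{The upper bound and a polynomial-space algorithm}

\begin{proof}[Proof of Theorem~\ref{the:upper}]
  A \emph{candidate} is a map $\kappa$ from $V$ to pairs of nonnegative
  integers such that the first entry of $\kappa(v)$ is at most $|Y_v|$ and
  the second entries sum to $n$. Every code is a candidate, since the sets
  $\Delta(P,v)$ along an audience partition $X$.

  We \emph{decode} a candidate $\kappa$ as follows. Start with the empty
  ranking $P$. As long as some value $v$ outside $P$ satisfies
  $\code(P,v)=\kappa(v)$, append the first such value in a fixed ordering
  of $V$. This takes polynomial time.

  Suppose $\kappa$ is the code of an audience $\pi$. We claim that $P$ is
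  always a prefix of an audience with code $\kappa$ and verdict $E(\pi)$.
  This is true initially, and by Lemma~\ref{lem:exchange} each step
  preserves it. The procedure cannot stop early, because the next value of
  such an audience can always be appended. So it produces an audience with
  verdict $E(\pi)$.

  Hence there are at most as many verdicts as candidates. We have
  $\sum_v|Y_v|\leq a$. Since the last argument of $X_v$ is not in $Y_v$, we
  also have $\sum_v|Y_v|\leq n-k$. By the inequality of arithmetic and
  geometric means, the number of candidates is
  \[
    \binom{n+k-1}{k-1}\prod_{v\in V}(1+|Y_v|)
    \leq\binom{n+k}{k}\Bigl(1+\frac{\min\{a,n-k\}}k\Bigr)^k\leq T .
  \]
  This proves (A). For (B), run through the candidates in lexicographic
  order and decode each. Whenever the result is an audience, test whether
  it accepts the query argument. Every verdict is met, and only verdicts
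  are tested.
\end{proof}

\subsection{Value-based systems with many verdicts}

To match the upper bound, a typical value must leave a record of its
position among about $w^2$ possibilities, using only $O(w)$ arguments. We
achieve this in two stages. The audience is cut into $B$ blocks, and the
value first records the block in which it lies. It then attacks $L$
arguments belonging to that block only, and these record its position
within the block.

\begin{DEF}
  For positive integers $B,L,M$, the system $G(B,L,M)$ has the following
  values:
  \begin{enumerate}
  \item for $2\leq i\leq B$, a \emph{separator} $t_i$ with one argument
    $\tau_i$;
  \item for $i\in[B]$ and $r\in[L]$, a \emph{marker} $v_{i,r}$ with
    arguments $y_{i,r,1},\dots,y_{i,r,M}$, called its \emph{slots};
  \item for $j\in[M]$ and $b\in[B]$, a \emph{mover} $u_{j,b}$ with its own
    arguments $p_1,\dots,p_B,q_2,\dots,q_B$.
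  \end{enumerate}
  For each mover $u_{j,b}$ there are the following attacks:
  \begin{enumerate}
  \item $(\tau_i,q_i)$, $(q_i,p_i)$, and $(\tau_i,p_{i-1})$ for
    $2\leq i\leq B$;
  \item $(p_i,y_{i,r,j})$ for $i\in[B]$ and $r\in[L]$.
  \end{enumerate}
\end{DEF}

The system has $BM+BL+B-1$ values and value-width $\max\{2B-1,M\}$. Each
mover contains $B-1$ attacks, and the other values contain none.

Choose permutations $\sigma_1,\dots,\sigma_M$ of $[B]$, and numbers
$\rho_{i,j}\in\{0,\dots,L\}$ for $i\in[B]$ and $j\in[M]$. The separators cut
the sequence
\[
  v_{1,1}\cdots v_{1,L}\;\;t_2\;\;v_{2,1}\cdots v_{2,L}\;\;\cdots\;\;
  t_B\;\;v_{B,1}\cdots v_{B,L}
\]
into $B$ blocks. We obtain an audience $\pi(\sigma,\rho)$ by inserting each
mover $u_{j,b}$ into block $i=\sigma_j(b)$, after exactly $\rho_{i,j}$
markers of that block. Movers inserted at the same place are ordered
arbitrarily.

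\begin{LEM}\label{lem:gadget}
  The audience $\pi(\sigma,\rho)$ accepts the argument $p_i$ of $u_{j,b}$
  if and only if $i=\sigma_j(b)$. It accepts $y_{i,r,j}$ if and only if
  $r\leq\rho_{i,j}$. Consequently $G(B,L,M)$ has at least
  $(B(L+1)/e)^{BM}$ verdicts.
\end{LEM}
\begin{proof}
  All $\tau_h$ are unattacked and hence accepted. For a mover in block $i$,
  the attacks from $\tau_h$ survive exactly if $h\leq i$. So $q_h$ is
  accepted exactly if $h>i$. The argument $p_h$ is rejected because of
  $q_h$ if $h>i$, and because of $\tau_{h+1}$ if $h<i$, while $p_i$ is
  accepted.

  As $\sigma_j$ is a permutation, the slot $y_{i,r,j}$ has exactly one
  accepted attacker. The value of this attacker precedes $v_{i,r}$ exactly
  if $r>\rho_{i,j}$. Thus the verdict determines $\sigma$ and $\rho$. There
  are $(B!)^M(L+1)^{BM}$ choices for them, and $B!\geq(B/e)^B$.
\end{proof}

The markers are values too, and they contribute nothing to this count. For
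part (B) of Theorem~\ref{the:lower} it is enough to use few markers. For
part (A) we replace them by smaller copies of the construction.

\begin{proof}[Proof of Theorem~\ref{the:lower}]
  The upper bounds follow from Theorem~\ref{the:upper} and
  $f(k,w,s)\leq k!$, which together give $f(k,w,s)\leq(2e\mu)^k$. Numbers
  of verdicts multiply under disjoint unions. So by Fekete's lemma the
  limit in (A) exists and equals $\sup_kf(k,w,s)^{1/k}$.

  (A) The lower bound is trivial for $w=1$. For $w\geq2$, let
  $B=1+\lfloor s/4\rfloor$ and $L=w+1-2B$. Then $B\geq(s+1)/4$ and
  $L\geq(w-1)/2>0$. Hence
  \[
    \gamma:=B(L+1)/e\geq(w+1)(s+1)/(8e).
  \]
  We define systems $G_h$ with $M_h=L(BL)^h$ designated \emph{free}
  arguments, which take part in no attack. The system $G_0$ is one value
  with $L$ free arguments. To obtain $G_{h+1}$, take $G(B,L,M_h)$ and
  replace each marker by a copy of $G_h$, whose free arguments become the
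  slots of that marker. Then add $L$ new free arguments to each of the
  $(BL)^{h+1}$ new movers. Every value of $G_h$ has at most $2B-1+L=w$
  arguments and contains at most $B-1\leq s$ attacks.

  In $\pi(\sigma,\rho)$, replace each marker by an arbitrary audience of
  its copy. Slots attack nothing and are attacked only by the new movers.
  So the proof of Lemma~\ref{lem:gadget} applies, and the verdict
  determines $\sigma$ and $\rho$. The other arguments of a copy are not
  attacked from outside, so they have the same status as in $G_h$. Since
  free arguments lie in every verdict of $G_h$, the verdict of $G_{h+1}$
  also determines the verdict chosen in each copy.

  The numbers $T_h$ of verdicts and $k_h$ of values of $G_h$ therefore
  satisfy $T_0=k_0=1$ and
  \[
    T_{h+1}\geq T_h^{BL}\,\gamma^{(BL)^{h+1}},\qquad
    k_{h+1}=BL\,k_h+(BL)^{h+1}+B-1 .
  \]
  Induction gives $T_h\geq\gamma^{h(BL)^h}$ and $k_h\leq(h+2)(BL)^h-1$.
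  Thus $T_h^{1/k_h}\geq\gamma^{h/(h+2)}$, and the right-hand side tends
  to~$\gamma$.

  (B) Let $\mu$ be large and put
  \[
    \nu=\lfloor\mu/\log\mu\rfloor,\quad M=\min\{w,\nu\},\quad
    B=\lfloor\nu/M\rfloor,\quad L=\lceil M/\log\mu\rceil .
  \]
  Either $B=1$, or $M=w$ and $B\leq(s+1)/\log\mu$. In both cases
  $2B-1\leq w$ and $B-1\leq s$. As $w^2\geq\mu$, we have $M\geq\sqrt\mu$,
  and so $L=o(M)$. Moreover $\nu/2\leq BM\leq\nu\leq k/\log\mu$.

  Hence $G(B,L,M)$ has $(1+o(1))BM=o(k)$ values. Take as many disjoint
  copies as fit into $k$ values, and fill up with values that have one
  isolated argument. The result has $(1-o(1))k$ movers. By
  Lemma~\ref{lem:gadget}, each contributes a factor of
  $B(L+1)/e\geq BM/(e\log\mu)=\mu^{1-o(1)}$ to the number of verdicts.
\end{proof}

\section{Polynomial-delay algorithm for listing verdicts}\label{sec:list}

The algorithm of Theorem~\ref{the:upper} examines all candidates, even if
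the system has few verdicts. We now give an algorithm whose running time
depends on the actual number.

\begin{THE}\label{the:list}
  The verdicts of a value-based system can be listed without repetition
  and with polynomial delay. The space used is at most polynomial per
  verdict of the system. In particular, \textsc{Subjective} and
  \textsc{Objective Acceptance} can be decided in time $O^*(t)$ for systems
  with $t$ verdicts.
\end{THE}

Plain backtracking over the arguments does not give this result, since
deciding whether some verdict contains a given argument is already NP-hard.
Instead we assign polynomially many neighbors to each verdict, and show that
some neighbor is closer to any prescribed target. This is the
\emph{proximity search} strategy of Conte and Uno~\cite{ConteUno19}. The
work lies in finding suitable neighbors and a suitable notion of closeness.

\subsection{Feasible rankings}

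\begin{DEF}
  Let $S$ be a verdict. A ranking $P$ is \emph{$S$-feasible} if
  \begin{enumerate}
  \item[F1] $E(P)=S\cap X_P$, and
  \item[F2] $E(P)$ attacks no argument of $S\setminus X_P$.
  \end{enumerate}
\end{DEF}

An audience is $S$-feasible exactly if its verdict is $S$. By the
consequences of~\eqref{eq:step}, every prefix of an $S$-feasible ranking is
$S$-feasible. The next lemma, proved in the appendix, says that the
$S$-feasible rankings form an \emph{antimatroid}~\cite{KLS91}.

\begin{LEM}\label{lem:anti}
  Let $P$ and $Q$ be $S$-feasible, and suppose that $u$ is the first value
  of $Q$ that does not occur in $P$. Then $Pu$ is $S$-feasible.
\end{LEM}

Let $U\subseteq V$. An $S$-feasible ranking is \emph{$U$-maximal} if it
avoids $U$ and no value outside $U$ can be appended without destroying
$S$-feasibility. Every $S$-feasible ranking that avoids $U$ can be extended
greedily, in polynomial time, to a $U$-maximal one. By
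Lemma~\ref{lem:anti}, all $U$-maximal rankings contain the same values.

\begin{DEF}
  For a verdict $S$ and $v\in U\subseteq V$, let $\nxt(S,v,U)=E(QvR)$,
  where $Q$ is a $U$-maximal $S$-feasible ranking and $R$ lists the
  remaining values in a fixed order. The \emph{neighbors} of $S$ are the
  verdicts $\nxt(S,v,U)$ of the following two kinds:
  \begin{enumerate}
  \item $v=\eta(y)$ and $U=\{v\}\cup\{\eta(z)\mid z\in S,\ (z,y)\in A\}$
    for an argument $y$;
  \item $U=\{u,v\}$ for distinct values $u$ and $v$.
  \end{enumerate}
\end{DEF}

By F1, the set $E(Q)$ is the same for all $U$-maximal $Q$, so
$\nxt(S,v,U)$ is well defined. A verdict has at most $n+k^2$ neighbors, and
they can be computed in polynomial time.

\subsection{Reaching every verdict}

\begin{LEM}\label{lem:connected}
  Let $\mathcal R$ be a nonempty set of verdicts that contains all
  neighbors of its members. Then $\mathcal R$ contains every verdict.
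\end{LEM}
\begin{proof}
  We show by induction on length that every ranking is $S$-feasible for
  some $S\in\mathcal R$. Applied to audiences, this proves the lemma. The
  empty ranking is feasible for every verdict.

  Let $\mathcal R_P$ be the set of all $S\in\mathcal R$ for which $P$ is
  $S$-feasible, and assume that it is nonempty. Let $v$ be a value outside
  $P$, and put $I=\GE_v(E(P)^+)$. We use the following observation twice.
  If $S\in\mathcal R_P$ and $S'=\nxt(S,v,U)$ is a neighbor such that $P$
  avoids $U$, then the ranking $Q$ defining $S'$ can be chosen to begin
  with $P$. In that case $E(P)^+\subseteq E(Q)^+$ and $S'\in\mathcal R_P$.

  \emph{Step 1: some $S\in\mathcal R_P$ satisfies $S\cap X_v=I$.}
  Choose $S\in\mathcal R_P$ agreeing with $I$ on the longest possible
  initial segment of $X_v$. Suppose that there is a first argument
  $y\in X_v$ on which they differ.

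  Assume $y\in S$. Then $y\notin E(P)^+$ by F2. No attacker of $y$ in $X_v$
  lies in $S$, since attacks inside a value are never deleted. These
  attackers come before $y$, so none lies in $I$. Now~\eqref{eq:local}
  gives $y\in I$, a contradiction.

  Hence $y\in I\setminus S$. In particular, $E(P)=S\cap X_P$ does not
  attack $y$. So $P$ avoids the set $U$ that defines the neighbor $S'$ of
  the first kind for $y$. Take $Q$ as in the observation. The set $E(Q)^+$
  misses $S\cap X_v$ by F2, and it misses $y$ by F1 and the choice of $U$.
  Let $Z$ be the initial segment ending in $y$. Since
  $I\cap Z\subseteq(S\cap X_v)\cup\{y\}$, Lemma~\ref{lem:stable} gives
  $S'\cap Z=I\cap Z$. This contradicts the choice of $S$.

  \emph{Step 2: $Pv$ is $S$-feasible for some $S\in\mathcal R$.}
  Among all $S\in\mathcal R_P$ with $S\cap X_v=I$, choose one for which
  $W(S)=(S\cap I^+)\setminus X_P$ is smallest. If $W(S)$ is empty, then
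  $Pv$ satisfies F1 and F2, and we are done.

  Suppose $z\in W(S)$, and let $u=\eta(z)$. Then $u$ is not in $P$, and
  $u\neq v$ because $I$ contains no attack. So $P$ avoids $\{u,v\}$. Let
  $S'=\nxt(S,v,\{u,v\})=E(QvR)$, with $Q$ as in the observation. By F2, the
  set $E(Q)^+$ misses $I$, so Lemma~\ref{lem:stable} gives
  $S'\cap X_v=I$. By~\eqref{eq:step}, $I$ attacks no member of $S'$ in
  $X_v\cup X_R$. Thus $W(S')\subseteq X_Q$. On $X_Q$ the verdicts $S$ and
  $S'$ agree, and $z\notin X_Q$. Hence
  $W(S')\subseteq W(S)\setminus\{z\}$, contradicting the choice of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:list}]
  Keep the verdicts found so far in a binary trie of depth $n$, and those
  not yet output in a queue. Initially both hold the verdict of an
  arbitrary audience. In each round, remove a verdict from the queue,
  output it, and add its new neighbors to both structures. A round takes
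  polynomial time. When the queue is empty, Lemma~\ref{lem:connected}
  shows that every verdict has been output.
\end{proof}

We can also measure how widely each verdict is held.

\begin{COR}
  For a system of value-width $w$, the number of audiences reaching each
  verdict, and hence the number accepting each argument, can be computed in
  total time $O^*((2ew(w+1))^k)$.
\end{COR}
\begin{proof}
  List the verdicts. If $P$ is $S$-feasible, then by F1 the feasibility of
  $Pu$ depends only on $S$, $u$, and the set of values in $P$. So the
  $S$-feasible audiences can be counted by dynamic programming over the
  $2^k$ subsets of $V$. Theorem~\ref{the:upper} bounds the number of
  verdicts $S$.
\end{proof}

\section{Hardness under the Strong Exponential Time Hypothesis}\label{sec:seth}

A large number of verdicts does not by itself rule out a fast decision
procedure. We now show that, under a standard hypothesis, no algorithm is
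substantially faster in the worst case than listing them. SETH states that
for every $\epsilon>0$ there is a $q$ such that satisfiability of $q$-CNF
formulas with $N$ variables cannot be decided in time
$O^*(2^{(1-\epsilon)N})$~\cite{IP01}.

\begin{THE}\label{the:seth}
  Assume SETH, and let $0<\epsilon<1$.
  {\normalfont(A)} There is a $w_0$ such that for all fixed integers
  $w\geq w_0$ and $0\leq s<w$, neither \textsc{Subjective} nor
  \textsc{Objective Acceptance} can be decided in time
  $O^*((w(s+1))^{(1-\epsilon)k})$ on systems of value-width at most $w$ and
  attack-width at most $sk+1$.
  {\normalfont(B)} Neither problem can be decided in time
  $O^*((k!)^{1-\epsilon})$ on systems of value-width at most $\sqrt k$.
\end{THE}

The reduction must encode about $\log(w(s+1))$ variables in the position of
each value. It has two parts. Task~A is to test a verdict by a Boolean
circuit, using few additional values. Task~B is to read a truth assignment
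from a verdict of $G(B,L,M)$, using a small circuit. Our circuits have NOT
gates and binary AND and OR gates, and their size includes the inputs.

\subsection{Task A: evaluating a circuit}

We force an order on the additional values by a chain of pairs, as in the
certifying paths of~\cite{KOS11}. The passage from subjective to objective
acceptance is also taken from that paper.

\begin{LEM}\label{lem:circuit}
  Let $G$ be a system of value-width at most $w$, where $w\geq3$. Let $C$
  be a circuit of size $g$ and depth $d\geq1$ whose inputs are arguments of
  $G$. In polynomial time one can add $O(g/w+d)$ values to $G$, keeping the
  value-width at most $w$ and raising the attack-width by one, so that two
  new arguments $x,x_0$ satisfy the following:
  \begin{enumerate}
  \item If $C$ is true on the characteristic vector of some verdict of $G$,
    then $x$ is subjectively accepted.
  \item If $x$ is subjectively accepted, then $C$ is true on some input.
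  \item $x_0$ is objectively accepted if and only if $x$ is not
    subjectively accepted.
  \end{enumerate}
\end{LEM}
\begin{proof}
  Rewrite $\neg C$ with NOR gates of fan-in one or two, in size $O(g)$ and
  depth $O(d)$, and let $o$ be the output gate. By inserting double
  negations, ensure that each input feeds exactly one gate, its own
  negation. Split the gates of each depth into groups of at most $w-2$,
  using as few groups as possible. Number the groups $1,\dots,\ell-1$ by
  nondecreasing depth. Then $\ell=O(g/w+d)$, and every wire between gates
  leads to a later group.

  Add values $c_1,\dots,c_\ell$. The arguments of $c_i$ are the gates of
  group $i$ (none if $i=\ell$), an argument $x_i$, and, if $i\geq2$, an
  argument $z_i$. Every wire becomes an attack. Put $x=x_\ell$, and add the
  attack $(o,x)$ and the attacks $(x_{i-1},z_i)$ and $(z_i,x)$ for
  $2\leq i\leq\ell$. The only new attack inside a value is $(z_\ell,x)$.

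  Suppose $C$ is true on the verdict of an audience $\pi$ of $G$. The
  audience $\pi c_1\cdots c_\ell$ accepts exactly the gates that evaluate
  to $1$ on this verdict, so it rejects $o$. It accepts
  $x_1,\dots,x_{\ell-1}$ and hence rejects all $z_i$. So it accepts $x$.

  Conversely, consider an audience that accepts $x$. Let $i\geq2$, and
  suppose that $c_i$ equals or precedes $c_\ell$. The attack $(z_i,x)$
  survives, so $z_i$ is rejected. Its only attacker is $x_{i-1}$, so
  $c_{i-1}$ precedes $c_i$. By downward induction, $c_1,\dots,c_\ell$
  appear in this order. Thus $(o,x)$ and all attacks between gates survive.
  Set an input to $1$ exactly if its negation gate is rejected. Under this
  assignment each gate evaluates to $1$ exactly if it is accepted. Since
  $o$ is rejected, $C$ is true.

  Finally, add $x_0$ with a value of its own, and the attack $(x,x_0)$. This
  changes the status of no other argument. An audience rejects $x_0$
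  exactly if it accepts $x$ and ranks $c_\ell$ before $\eta(x_0)$. As
  $\eta(x_0)$ can always be moved to the end, the third property follows.
\end{proof}

\subsection{Task B: encoding truth assignments}

\begin{PRO}\label{pro:reduction}
  For all $\alpha\geq1$ and $\delta>0$ there is a $w_0$ with the following
  property. Let $w\geq w_0$ and $0\leq s<w$, and let $\Phi$ be a CNF
  formula with $N\geq2$ variables and at most $\alpha N$ literal
  occurrences. In time polynomial in $N$ and $w$ one can construct a system
  with $k$ values, value-width at most $w$, and attack-width at most
  $sk+1$, where
  \[
    \frac{N}{\log(w(s+1))}\leq k\leq
    \frac{(1+\delta)N}{\log(w(s+1))}+O(w^2+\log N).
  \]
  It has arguments $x,x_0$ such that $\Phi$ is satisfiable if and only if
  $x$ is subjectively accepted, if and only if $x_0$ is not objectively
  accepted. The hidden constant depends only on $\alpha$ and $\delta$.
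\end{PRO}
\begin{proof}
  Let $M=w$, $L=\lfloor w/\log w\rfloor$, and
  $B=\lceil(s+1)/\log w\rceil$. For large $w$ we have $2B-1\leq w$,
  $B-1\leq s$, and $B\leq L+1$. Below, $o(1)$ refers to $w\to\infty$,
  uniformly in $s$ and $N$.

  \emph{Reading bits.} Consider an audience $\pi(\sigma,\rho)$ of
  $G(B,L,M)$, and put
  \[
    \lambda_{j,b}=|\{b'<b\mid\sigma_j(b')<\sigma_j(b)\}|\in\{0,\dots,b-1\}.
  \]
  These numbers form an inversion table of $\sigma_j$, and every such table
  belongs to exactly one permutation~\cite[Section~5.1.1]{Knuth98}. So all
  the numbers $\lambda_{j,b}$ and $\rho_{i,j}$ can be chosen independently
  within their ranges. Take the lowest $\lfloor\log b\rfloor$ bits of each
  $\lambda_{j,b}$ and the lowest $\lfloor\log(L+1)\rfloor$ bits of each
  $\rho_{i,j}$. Every setting of these bits is attained. Their number is
  $\beta BM$, where
  \[
    \beta=\frac1B\sum_{b=1}^B\lfloor\log b\rfloor+\lfloor\log(L+1)\rfloor
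    \geq\log(B(L+1))-4\geq\log(w(s+1))-2\log\log w-4 .
  \]
  Thus $(1-o(1))\log(w(s+1))\leq\beta\leq2\log w$.

  \emph{Computing the bits.} Identify each argument with its status, $0$ or
  $1$, and write $p_i^{j,b}$ for the argument $p_i$ of $u_{j,b}$. By
  Lemma~\ref{lem:gadget},
  \[
    \rho_{i,j}=\sum_{r=1}^Ly_{i,r,j},\qquad
    \lambda_{j,b}=\sum_{i=1}^B\Bigl[\Bigl(\bigvee_{b'<b}p_i^{j,b'}\Bigr)
      \wedge\Bigl(\bigvee_{i'>i}p_{i'}^{j,b}\Bigr)\Bigr].
  \]
  For fixed $j$, all these disjunctions are computed incrementally with
  $O(B^2)$ gates in depth $O(B)$. The binary representation of a sum of $t$
  bits is computed by full and half adders with $O(t)$ gates. So all the
  bits are computed by a circuit of depth $O(w)$ and size
  $O(B+L)=O(w/\log w)$ per mover.

  \emph{The system.} Let $G$ consist of $\lceil N/(\beta BM)\rceil$ disjoint
  copies of $G(B,L,M)$. Its number $m$ of movers satisfies
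  $N/\beta\leq m\leq N/\beta+w^2$. Let $C$ compute the bits of all copies as
  above and evaluate $\Phi$ on the first $N$ of them. The evaluation takes
  $O(N)=O(m\log w)$ gates and depth $O(\log N)$. If $\Phi$ is satisfiable,
  then $C$ is true on a verdict of $G$. If $C$ is true on any input at all,
  then the bits computed from that input satisfy $\Phi$. Hence
  Lemma~\ref{lem:circuit} yields the required arguments $x$ and $x_0$.

  The attack-width is $(B-1)m+1\leq sk+1$. The number of values is at most
  \[
    m\Bigl(1+\frac{L+1}{M}\Bigr)
    +O\Bigl(\frac m{\log w}+\frac{m\log w}{w}+w+\log N\Bigr)
    =(1+o(1))m+O(w+\log N).
  \]
  For large $w$ this gives the upper bound on $k$. If necessary, we add
  values with one isolated argument until the lower bound holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:seth}]
  The Sparsification Lemma~\cite{IPZ01} states that for all $q$ and
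  $\xi>0$ there is an $\alpha$ such that a $q$-CNF formula with $N$
  variables can be converted, in time $O^*(2^{\xi N})$, into an equivalent
  disjunction of at most $2^{\xi N}$ $q$-CNF formulas on the same variables,
  each with at most $\alpha N$ literal occurrences. Apply SETH with
  $\epsilon/4$, and this lemma with $\xi=\epsilon/4$. We obtain an
  $\alpha\geq1$ such that satisfiability of formulas with at most
  $\alpha N$ literal occurrences cannot be decided in time
  $O^*(2^{(1-\epsilon/2)N})$. We use Proposition~\ref{pro:reduction} with
  this $\alpha$ and with $\delta=\epsilon/2$. Note that
  $(1-\epsilon)(1+\delta)<1-\epsilon/2$.

  (A) Fix $w\geq w_0$ and $s$. The term $O(w^2+\log N)$ in the bound on $k$
  contributes only a polynomial factor to $(w(s+1))^{(1-\epsilon)k}$. An
  algorithm as in (A) would therefore decide $\Phi$ in time
  $O^*(2^{(1-\epsilon)(1+\delta)N})$, a contradiction.

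  (B) For large $N$, take $w=\lfloor\sqrt N/\log N\rfloor$ and $s=w-1$. Then
  $w^2\leq N/\log^2N\leq k$, so the value-width is at most $\sqrt k$. Since
  $\log(w^2)=(1-o(1))\log N$, we have $k\leq(1+\delta+o(1))N/\log N$. Hence
  $k!\leq N^k\leq2^{(1+\delta+o(1))N}$, and an algorithm as in (B) gives the
  same contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the largest number of verdicts of a value-based system
up to a constant factor in the base. For value-width $w$ the base is
$\Theta(w)$ if there are no attacks inside values, and $\Theta(w^2)$ in
general. The verdicts can be listed with polynomial delay, and under SETH
listing them is essentially the best way to decide acceptance when $w$ is
large. Bounding the value-width or the attack-width does not remove
NP-hardness~\cite{KOS11}, but the two parameters together govern the
exponential cost of the problems.

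Some questions remain. Our bounds say little for very small $w$, and the
exact growth rate for value-width~$2$ would be of particular interest. We
also do not know whether verdicts can be listed with polynomial delay and
polynomial space at the same time.

\section*{Appendix: Technical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
  Put $K=E(P)^+$ and $K'=E(PQ)^+$, so that $K\subseteq K'$. Let
  $I=\GE_v(K)$ and $I'=\GE_v(K')$.

  The first entries of $\code(P,v)$ and $\code(PQ,v)$ are equal, so
  $K\cap Y_v=K'\cap Y_v$. All attackers within $F_v$ belong to $Y_v$.
  Induction along the topological ordering, using~\eqref{eq:local}, shows
  that $I\cap Y_v=I'\cap Y_v$. Each argument of $X_v$ thus has the same
  attackers in $I$ as in $I'$, and~\eqref{eq:local} gives $I'\subseteq I$.
  It follows that
  \[
    \Delta(PQ,v)=(X_v\cup(I')^+)\setminus D(PQ)\;\subseteq\;
    (X_v\cup I^+)\setminus D(P)=\Delta(P,v).
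  \]
  The second entries are equal as well, so these two sets coincide. Call
  this set $\Delta$. Then
  \begin{equation}\label{eq:disjoint}
    \Delta\cap D(PQ)=\emptyset .
  \end{equation}
  We have $I\subseteq X_v\setminus K\subseteq\Delta$ and
  $K'\subseteq D(PQ)$. So $K'$ misses $I$, and Lemma~\ref{lem:stable} gives
  $I'=I$.

  Next we show by induction that every prefix $Q'$ of $Q$ satisfies
  \[
    E(PvQ')=E(PQ')\cup I,\qquad D(PvQ')=D(PQ')\cup\Delta ,
  \]
  and that the values of $Q$ keep their pairs. The second equation follows
  from the first, and the first holds for empty $Q'$. Assume both for $Q'$,
  and let $u$ be the next value of $Q$.

  We have $I^+\subseteq\Delta\cup X_P\cup K$. The set $X_u$ is disjoint from
  $X_P$, and by~\eqref{eq:disjoint} also from $\Delta$. So every argument of
  $X_u$ attacked by $I$ already lies in $K\subseteq E(PQ')^+$. Therefore
  \[
    X_u\cap E(PvQ')^+=X_u\cap E(PQ')^+ .
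  \]
  Hence the same arguments of $X_u$ are accepted after $PvQ'$ as after
  $PQ'$, which gives the equations for $Q'u$. The first entry of the pair
  of $u$ is unchanged for the same reason. For the second entry,
  $\Delta(PQ',u)\subseteq D(PQ)$ and~\eqref{eq:disjoint} yield
  \[
    \Delta(PvQ',u)=\Delta(PQ',u)\setminus\Delta=\Delta(PQ',u).
  \]

  We conclude that $E(PvQ)=E(PQ)\cup I'=E(PQv)$ and $D(PvQ)=D(PQv)$. From
  this point on the two audiences are evaluated identically. So they have
  the same verdict, and the values of $R$ keep their pairs. The values of
  $P$ keep theirs trivially, and $v$ keeps its pair by assumption.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
  Let $Q'$ be the part of $Q$ before $u$. Both $Q'$ and $Q'u$ are
  $S$-feasible, and all values of $Q'$ occur in $P$. By F1,
  $E(Q')\subseteq E(P)$ and $\GE_u(E(Q')^+)=S\cap X_u$. By F2 for $P$, the
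  set $E(P)^+$ misses $S\cap X_u$. So Lemma~\ref{lem:stable} gives
  $\GE_u(E(P)^+)=S\cap X_u$, and $Pu$ satisfies F1.

  It follows that $E(Pu)=E(P)\cup E(Q'u)$. By F2 for $P$ and for $Q'u$,
  neither of these two sets attacks an argument of $S\setminus X_{Pu}$.
  Hence $Pu$ satisfies F2.
\end{proof}

\end{document}
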